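# Feedback Sharing with Agent-Specific Decision Sets: Network Regret Can Be Superpolynomial in the Independence Number

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study online linear optimization on a network of stochastically activated agents. The loss vector is common, but each agent has its own decision set in $\mathbb R^k$. An active agent observes the loss on its own set. This feedback travels for $d$ hops, and nothing else is communicated. For a common decision set, the regret is known to scale with the square root of the independence number $\alpha_d$. We show that this guarantee does not extend, even at a cost polynomial in $k$ and $\alpha_d$. For all large $\alpha$ and all $k\ge\alpha^{16}$, we construct networks with $\alpha_d\le\alpha$ in which $n\ge k^{\Omega(\sqrt{\alpha/\ln\alpha})}$ agents are activated one at a time and every algorithm has regret $\Omega(\sqrt{nT})$ for $T\ge kn$. This is the rate achievable without communication. We also give an upper bound for finite action sets, in which $\alpha_d$ is replaced by a rank-type graph parameter that is at most a Ramsey number. For single activations and agents that know only nearby decision sets, the same parameter gives a lower bound on every graph, after a shift of two in the dimension.

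**Keywords:** multiagent learning, regret lower bounds, independence number, nearly orthogonal vectors

## 1. Introduction

Ad servers in different regions face the same market but rarely hold the same inventory. If losses are linear in the features of an ad, what one server observes about its own ads is informative about the ads of another. Bandwidth and data-sharing agreements, however, limit how far an observation may travel.

Cesari and Della Vecchia (2021) analyze such networks when all agents have the same decision set. In each round a random set $\mathcal A_t$ of agents is active, and their feedback is forwarded for $d$ hops. We keep their full-information protocol, with messages that contain only feedback, and give each agent $v$ its own decision set $\mathcal X_v\subset\mathbb R^k$. The network regret is

$$R_T=\sum_{v}\max_{x\in\mathcal X_v}\mathbb E\left[\sum_{t=1}^T\mathbb I\{v\in\mathcal A_t\}\,\langle\ell_t,x_t(v)-x\rangle\right].\tag{1}$$

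For $K$ common experts and one active agent per round, they obtain regret of order $\sqrt{(\alpha_d+d)T\ln K}$. Here $\alpha_d$ is the largest number of agents at pairwise distance greater than $d$.

Their proof treats the agents one at a time, so it is natural to ask how much of the result needs a common decision set. One might expect that different sets only turn $\alpha_d$ into $k\alpha_d$. This is true when agents hold different subsets of $k$ experts (Corollary 5), and for arbitrary finite action sets on a disjoint union of cliques (Lemma 6). We show that in general no polynomial in $k$ and $\alpha_d$ suffices. Sharing feedback can be useless to $n$ agents even though $k$ and $\alpha_d$ are both polylogarithmic in $n$.

Section 3 bounds the regret of one agent that learns from feedback on other decision sets. Section 4 sums these bounds in terms of a graph parameter and proves a converse. Section 5 contains the main lower bound and a second construction in constant dimension. The two combinatorial lemmas are proved in the appendices.

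## 2. Related work

Cooperative nonstochastic learning goes back to Awerbuch and Kleinberg (2008). Bounds in terms of the independence number are known for bandits (Cesa-Bianchi et al., 2019), full information (Cesa-Bianchi et al., 2020), semi-bandits (Della Vecchia and Cesari, 2021), and feedback graphs (Cesa-Bianchi et al., 2024). Ito et al. (2020) treat cooperative linear bandits. All these works assume a common action set. The lower bounds for stochastic activations among them activate an independent set, so that no active agent hears from another. In our main construction the active agents do hear from one another, and the messages do not help. Other forms of heterogeneity include agent-specific arms with stochastic rewards (Yang et al., 2022) and agent-specific comparators (Achddou et al., 2024).

For single activations, feedback-only messages and at most $K$ actions per agent, our results are as follows. With the parameter $\nu_k$ of Section 4, Theorem 4 and Lemma 6 give

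$$R_T\le15\sqrt{(\nu_k+d+1)T\ln K},\qquad \nu_k\le\binom{2k+\alpha_d}{\alpha_d}.$$

If agents know only the action sets within distance $d$, and $k\ge3$, Theorem 8 gives a worst-case lower bound of order $\min\{T,\sqrt{\nu_{k-2}T}\}$ on every graph. For such agents, regret $\Omega(\alpha_1^{28/55}\sqrt T)$ can be forced at long horizons with $d=1$ and $k=11$ (Theorem 13). Our main result, Theorem 11, holds even if all action sets are known. For large $\alpha$, $k\ge\alpha^{16}$ and large $T$, it gives networks with $\alpha_d\le\alpha$ on which

$$R_T\ge k^{\Omega(\sqrt{\alpha/\ln\alpha})}\sqrt T .$$

The proof needs many unit vectors in $\mathbb R^j$ such that any $r$ of them contain an orthogonal pair. The largest real construction known to us has size $j^{\Omega(\ln r/\ln\ln r)}$ (Alon and Szegedy, 1999). Over a fixed finite field, Haviv et al. (2025) reach $j^{\Omega(r/\ln r)}$. Lemma 10 gives $j^{\Omega(\sqrt{r/\ln r})}$ over the reals. It uses random tensor products, as Feige (1997) and Alon and Szegedy (1999) do, with a different base distribution and analysis.

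The parameter $\nu_k$ is an approximate relative of the minimum rank of Haemers (1979). Our upper bound combines sensitivities (Langberg and Schulman, 2010), truncation of heavy-tailed estimates (Bubeck et al., 2013), and interleaving (Weinberger and Ordentlich, 2002). The construction in constant dimension draws on graphs of point–line pairs (Codenotti et al., 2000; Suk and Tomon, 2021) and on the $L^2$ method of Roth (1972) for incidence counts.

## 3. Single agent with borrowed feedback

Let $G=(\mathcal V,\mathcal E)$ be a finite undirected graph with shortest-path distance $\delta_G$. Write $\mathcal N_d(v)=\{u:\delta_G(u,v)\le d\}$. Agent $v$ has a nonempty set $\mathcal K_v\subset\mathbb R^k$ of at most $K$ actions, where $K\ge2$, and it predicts in $\mathcal X_v=\operatorname{co}(\mathcal K_v)$. The losses $\ell_t\in\mathbb R^k$ are fixed in advance and satisfy $|\langle\ell_t,x\rangle|\le1$ for every action $x$ of every agent.

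**Activations.** The sets $\mathcal A_t$ are i.i.d., with $q(v)=\mathbb P(v\in\mathcal A_t)$ and $Q=\sum_vq(v)>0$. Under *single activation* exactly one agent is active, so $Q=1$. Under *multiple activation* the agents are activated independently.

**Feedback type.** After predicting, an active agent $u$ observes $f_t(u)=(\langle\ell_t,x\rangle)_{x\in\mathcal K_u}$. The message $\langle t,u,f_t(u)\rangle$ reaches each $v\in\mathcal N_d(u)$ at the end of round $t+\delta_G(u,v)$. Nothing else is communicated.

**Knowledge.** Agents know $G,q,d,K,T$ and may share random bits. An algorithm is *local* if each $v$ is given only the sets $\mathcal K_u$ with $u\in\mathcal N_d(v)$. A general algorithm is given all of them.

Let $x_t(v)$ be the prediction that $v$ would make if it were active at time $t$. It is independent of $\mathcal A_t$, so

$$R_T=\sum_vq(v)R_T(v),\qquad R_T(v)=\max_{x\in\mathcal K_v}\mathbb E\sum_{t=1}^T\langle\ell_t,x_t(v)-x\rangle .$$

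Agents with $q(v)=0$ only forward messages, and we omit them from sums weighted by $q$.

For $b\in\mathbb R^k$ let $\|b\|_u=\max_{x\in\mathcal K_u}|\langle b,x\rangle|$. The *sensitivity* of $v$ is

$$\sigma(v)=\sup\Big\{\|b\|_v^2:\sum_{u\in\mathcal N_d(v)}q(u)\|b\|_u^2\le1\Big\}\le\frac1{q(v)}.$$

It is large when some change of the loss matters to $v$ but is hardly visible in its neighbourhood.

**Lemma 1** *For each $x\in\mathcal K_v$ there are vectors $w_u^x\in\mathbb R^{\mathcal K_u}$, $u\in\mathcal N_d(v)$, depending only on $q$ and the action sets in $\mathcal N_d(v)$, such that under either type of activation*

$$\widehat\ell_t(x)=\sum_{u\in\mathcal A_t\cap\mathcal N_d(v)}\langle w^x_u,f_t(u)\rangle$$

*has mean $\langle\ell_t,x\rangle$ and variance at most $\sigma(v)$.*

**Proof** Give $\prod_{u\in\mathcal N_d(v)}\mathbb R^{\mathcal K_u}$ the norm $(\sum_uq(u)\|z_u\|_\infty^2)^{1/2}$. Under the pairing $\sum_uq(u)\langle w_u,z_u\rangle$, the dual norm is $(\sum_uq(u)\|w_u\|_1^2)^{1/2}$.

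Consider the subspace of arrays $(\langle b,y\rangle)_{u,\,y\in\mathcal K_u}$ with $b\in\mathbb R^k$. On it, the entry $(v,x)$ is a linear functional of norm at most $\sqrt{\sigma(v)}$. Let $w^x$ represent a Hahn–Banach extension of this functional. Taking $b=\ell_t$ gives the mean. Under either activation, the variance is at most

$$\sum_uq(u)\langle w_u^x,f_t(u)\rangle^2\le\sum_uq(u)\|w_u^x\|_1^2\le\sigma(v).\qquad\blacksquare$$

---

**Algorithm 1** Hedge with borrowed feedback, run by agent $v$

**input:** learning rate $\eta>0$

**initialization:** split time into batches of $d+1$ rounds (the last may be shorter)

For each batch $j=1,2,\dots$

1. Let $p_j(x)\propto\exp\big(-\eta\sum_i\widetilde Z_i(x)\big)$ for $x\in\mathcal K_v$, where the sum is over the batches $i=j-2,j-4,\dots$
2. Whenever active during batch $j$, predict $\sum_xp_j(x)\,x$.
3. Once the messages of batch $j$ have arrived, let $Z_j(x)$ be the sum of $\widehat\ell_t(x)$ over the batch. Clip it to $[-1/\eta,1/\eta]$ to obtain $\widetilde Z_j(x)$.

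---

The messages of batch $j-2$ arrive before batch $j$ starts, so the algorithm is well defined. It is local.

**Theorem 2** *Under either type of activation, Algorithm 1 with $\eta=\sqrt{4\ln K/(3T(\sigma(v)+d+1))}$ satisfies*

$$R_T(v)\le2\sqrt{3(\sigma(v)+d+1)T\ln K}.$$

**Proof** Apply the usual analysis of Hedge, with $e^{-y}\le1-y+y^2$ for $|y|\le1$, to the odd and the even batches separately. For every $x^*\in\mathcal K_v$ this gives

$$\sum_j\big(\langle p_j,\widetilde Z_j\rangle-\widetilde Z_j(x^*)\big)\le\frac{2\ln K}\eta+\eta\sum_j\sum_xp_j(x)Z_j(x)^2 .$$

Estimates from different rounds are independent. Hence $Z_j$ is independent of $p_j$, and a batch of length $n_j$ satisfies $\mathbb E Z_j(x)^2\le n_j(\sigma(v)+d+1)$. Clipping moves a number $z$ by $(|z|-1/\eta)_+\le\eta z^2/4$. We pay this error once for $p_j$ and once for $x^*$. Taking expectations,

$$R_T(v)\le\frac{2\ln K}{\eta}+\frac32\,\eta T(\sigma(v)+d+1).$$

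Substituting $\eta$ gives the claim. ∎

## 4. From single-agent to cooperative multi-agent

For a common decision set, the individual bounds are summed with the following inequality (Cesa-Bianchi et al., 2020, Lemma 2). For all nonnegative weights $p$,

$$\sum_{v:\,p(v)>0}\frac{p(v)}{\sum_{u\in\mathcal N_d(v)}p(u)}\le\alpha_d .\tag{2}$$

We need a substitute for it. Call $U\subseteq\mathcal V$ *$k$-separable* if there are vectors $a_v,b_v\in\mathbb R^k$, $v\in U$, such that for all $v\in U$,

$$\langle a_v,b_v\rangle=1,\qquad\sum_{u\in U\cap\mathcal N_d(v),\ u\ne v}\langle a_u,b_v\rangle^2\le1.\tag{3}$$

Let $\nu_k=\nu_k(G,d)$ be the largest size of a $k$-separable set. Subsets of $k$-separable sets are $k$-separable.

### 4.1 Upper bounds

**Lemma 3** *For every $y>0$, we have $\sum_{v:\,\sigma(v)>y}q(v)\le4\nu_k/y$.*

**Proof** Let $W=\{v:\sigma(v)>y\}$. For each $v\in W$, the definition of $\sigma(v)$ and a rescaling give $a_v\in\mathcal K_v$ and $b_v\in\mathbb R^k$ with

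$$\langle a_v,b_v\rangle=1,\qquad\sum_{u\in\mathcal N_d(v)}q(u)\|b_v\|_u^2\le1/y .$$

In particular $yq(v)\le1$. Select each $v\in W$ independently with probability $yq(v)/2$.

Given that $v$ is selected, the sum of $\langle a_u,b_v\rangle^2$ over the other selected $u\in\mathcal N_d(v)$ has mean at most $1/2$. It is therefore at most $1$ with probability at least $1/2$. The selected agents for which this happens form a $k$-separable set, whose expected size is at least $\frac y4\sum_{v\in W}q(v)$. ∎

**Theorem 4** *Under either type of activation, if each agent runs Algorithm 1 tuned as in Theorem 2, then*

$$R_T\le15\sqrt{Q\big(\nu_k+(d+1)Q\big)T\ln K}.$$

**Proof** By Lemma 3,

$$\sum_vq(v)\sqrt{\sigma(v)}\le\int_0^\infty\min\{Q,4\nu_k/z^2\}\,dz=4\sqrt{Q\nu_k}.$$

Theorem 2 then gives $R_T\le2\sqrt{3T\ln K}\,\big(4\sqrt{Q\nu_k}+Q\sqrt{d+1}\big)$. The claim follows from Cauchy–Schwarz and $2\sqrt{51}<15$. ∎

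The same algorithm recovers the orders of Corollaries 8 and 12 of Cesari and Della Vecchia (2021), and extends them to subsets of experts.

**Corollary 5** *In the setting of Theorem 4, $R_T\le2\sqrt{3Q(\beta+(d+1)Q)T\ln K}$ holds with $\beta=\alpha_d$ if all action sets are equal. It holds with $\beta=k\alpha_d$ if all action sets are subsets of the standard basis $\{e_1,\dots,e_k\}$.*

**Proof** By Theorem 2 and Cauchy–Schwarz, it suffices to show that $\sum_vq(v)\sigma(v)\le\beta$. In the first case $\sigma(v)\le1/\sum_{u\in\mathcal N_d(v)}q(u)$, and (2) applies. In the second case,

$$\sigma(v)\le\sum_{i:\,e_i\in\mathcal K_v}\Big(\sum_{u\in\mathcal N_d(v)}q(u)\,\mathbb I\{e_i\in\mathcal K_u\}\Big)^{-1},$$

and we apply (2) once for each $i$. ∎

Let $\bar\chi_d$ be the least number of sets needed to cover $\mathcal V$, where all distances within each set are at most $d$.

**Lemma 6** *We have $\alpha_d\le\nu_1\le2\alpha_d$, and for every $k$,*

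$$\nu_k\le\binom{2k+\alpha_d}{\alpha_d},\qquad\nu_k\le2k\bar\chi_d\le2k\,\alpha_{\lfloor d/2\rfloor}.$$

**Proof** Agents at pairwise distance greater than $d$ satisfy (3) with $a_v=b_v=1$. Conversely, let $U$ be $1$-separable, and set $p(v)=a_v^2$ on $U$ and $p=0$ elsewhere. Every term of (2) is then at least $1/2$, so $|U|\le2\alpha_d$.

Now let $U$ be $k$-separable, and let $C\subseteq U$ have pairwise distances at most $d$. The matrix $M=(\langle a_u,b_v\rangle)_{u,v\in C}$ satisfies

$$|C|^2=(\operatorname{tr}M)^2\le\operatorname{rank}(M)\,\|M\|_F^2\le2k|C|.$$

So $|C|\le2k$, which gives $\nu_k\le2k\bar\chi_d$. A graph with clique number at most $s$ and independence number at most $t$ has fewer than $\binom{s+t}t$ vertices (Erdős and Szekeres, 1935). This gives the binomial bound.

Finally, take a maximal set of agents at pairwise distance greater than $\lfloor d/2\rfloor$. The balls of radius $\lfloor d/2\rfloor$ around them cover $\mathcal V$, so $\bar\chi_d\le\alpha_{\lfloor d/2\rfloor}$. ∎

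### 4.2 A lower bound on every graph

Let $H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$ be the squared Hellinger distance. We use the following standard properties (see Tsybakov, 2009, Section 2.4, for background).

- The total variation distance is at most $H$.
- $H^2$ is subadditive over independent components and does not increase under a common map.
- If a component has the same law under $P$ and $P'$, then $H^2$ is the average of its conditional values given that component.

Let $\varphi_j$ be the density on the unit ball of $\mathbb R^j$ proportional to $(1-\|z\|_2^2)^2$. Part (b) below is Le Cam's two-point argument.

**Lemma 7** *(a) Two translates of $\varphi_j$ that differ by a vector $z$ satisfy $H^2\le(j+4)\|z\|_2^2/2$.*

*(b) Consider a random instance with $\mathcal K_v=\{\pm z_v\}$ and $\langle\ell_t,z_v\rangle=\gamma\mu+\varepsilon_t$. Here $\gamma>0$ is a constant, $\mu$ is bounded and symmetric, and $\varepsilon_t$ is centered and independent of $(\mu,z_v,x_t(v))$. Let $P_h$ be the law, given $\mu=h$, of everything that $v$ is given or receives, including $z_v$. If $H(P_h,P_{-h})\le\kappa|h|$ for all $h$, then*

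$$\mathbb E\,R_T(v)\ge\gamma T\,\mathbb E\big[|\mu|(1-\kappa|\mu|)_+\big].$$

**Proof** (a) The function $\sqrt{\varphi_j}$ is Lipschitz, radial and compactly supported, so $H^2\le\|z\|_2^2\int(\partial_1\sqrt{\varphi_j})^2$. In polar coordinates the integral equals

$$\frac{(4/j)\int_0^1\rho^{j+1}d\rho}{\int_0^1(1-\rho^2)^2\rho^{j-1}d\rho}=\frac{j+4}2 .$$

(b) Write $x_t(v)=y_tz_v$ with $|y_t|\le1$. Against the action $-\operatorname{sign}(\mu)z_v$, round $t$ contributes $\gamma\,\mathbb E[|\mu|+\mu y_t]$. The function $g(h)=\mathbb E[y_t\mid\mu=h]$ satisfies $|g(h)-g(-h)|\le2\min\{1,\kappa|h|\}$. By symmetry,

$$\mathbb E[\mu y_t]=\tfrac12\,\mathbb E\big[\mu(g(\mu)-g(-\mu))\big]\ge-\mathbb E\big[|\mu|\min\{1,\kappa|\mu|\}\big].\qquad\blacksquare$$

**Theorem 8** *For every $G$, $d$, $T$ and $k\ge3$, there is a single-activation distribution with the following property. For every local algorithm, there are action sets in $\mathbb R^k$ of size at most two, and losses, such that*

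$$R_T\ge\tfrac1{400}\min\big\{T,\sqrt{\nu_{k-2}T}\big\}.$$

**Proof** Let $U$ be a $(k-2)$-separable set of size $n=\min\{T,\nu_{k-2}\}$, and let $q$ be uniform on $U$. Set $\Delta=\sqrt{n/T}\le1$ and $\Lambda=\max_{v\in U}\|b_v\|_2$.

Draw $\zeta_u$ for $u\in U$, $\xi_t$ for $t\le T$, and the $k-2$ coordinates of $\theta/\Lambda$, all independently from $\varphi_1$. Define

$$z_u=\big(a_u,\ \zeta_u-\langle a_u,\theta\rangle,\ 1\big),\qquad\ell_t=\tfrac12(\Delta\theta,\ \Delta,\ \xi_t).$$

Let $\mathcal K_u=\{\pm z_u\}$ for $u\in U$, and $\mathcal K_u=\{0\}$ otherwise. Then $\langle\ell_t,z_u\rangle=(\Delta\zeta_u+\xi_t)/2\in[-1,1]$.

Fix $v\in U$ and condition on $\zeta_v=h$. Let $M_u=\langle a_u,b_v\rangle$ for $u\in U\cap\mathcal N_d(v)$, and $M_u=0$ otherwise. Write $u_t$ for the active agent at time $t$, and put

$$\theta'=\theta-hb_v,\qquad\zeta_u'=\zeta_u-hM_u,\qquad\xi_t'=\xi_t+h\Delta M_{u_t}.$$

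Note that $\zeta_v'=0$. For $u\in U\cap\mathcal N_d(v)$ we have $z_u=(a_u,\zeta'_u-\langle a_u,\theta'\rangle,1)$, and the feedback of $u$ when it is active is $\pm(\Delta\zeta'_u+\xi'_t)/2$.

So everything that $v$ sees is a function, not depending on $h$, of the independent variables $\theta'$, $(\zeta'_u)_{u\ne v}$ and $(u_t,\xi'_t)_{t\le T}$. Lemma 7(a) and (3) give

$$H^2(P_h,P_{-h})\le10h^2\Big(\frac{\|b_v\|_2^2}{\Lambda^2}+\sum_{u\ne v}M_u^2+\frac{T\Delta^2}n\sum_uM_u^2\Big)\le40h^2 .$$

Apply Lemma 7(b) with $\mu=\zeta_v$, $\gamma=\Delta/2$ and $\kappa=7$. Since $\varphi_1\ge3/4$ on $[-1/7,1/7]$,

$$\mathbb E\,R_T(v)\ge\frac{\Delta T}2\cdot\frac32\int_0^{1/7}h(1-7h)\,dh=\frac{\sqrt{nT}}{392}.$$

Average over $v\in U$, and fix an instance on which $R_T$ is at least its mean. ∎

Theorems 4 and 8 differ by the shift in dimension, the delay term and the factor $\sqrt{\ln K}$. We prove no lower bound for the last two.

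## 5. Networks on which sharing feedback is useless

We first show that if neighbours care about orthogonal directions, the lower bound needs neither hidden action sets nor long vectors.

**Lemma 9** *Let $U$ be a set of $n$ agents. Let $a_u\in\mathbb R^{k-1}$, $u\in U$, be unit vectors with $\langle a_u,a_v\rangle=0$ whenever $0<\delta_G(u,v)\le d$. Let $q=Q/n$ on $U$ and $q=0$ elsewhere, and assume $QT\ge kn$. For each type of activation there are action sets, each made of two unit vectors, such that every algorithm suffers*

$$R_T\ge\tfrac1{80}\sqrt{nT}\quad\text{(single activation)},\qquad R_T\ge\tfrac1{80}\sqrt{nQT/k}\quad\text{(multiple activation)}$$

*on some sequence of losses with $\|\ell_t\|_2\le1$.*

**Proof** Let $\mathcal K_u=\{\pm z_u\}$ for $u\in U$, and give the other agents any one of these sets. With i.i.d. noise $\xi_t$, define:

| | $z_u$ | $\ell_t$ | density of $\xi_t$ | $\kappa^2$ |
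|---|---|---|---|---|
| single | $(a_u,1)/\sqrt2$ | $(\theta,\xi_t)/\sqrt2$ | $\varphi_1$ | $10T/n$ |
| multiple | $(a_u,0)$ | $(\theta+\xi_t,0)/2$ | $\varphi_{k-1}$ | $10kQT/n$ |

Here $\theta$ is independent of the noise and uniform on the sphere of radius $\Delta\sqrt{k-1}$ in $\mathbb R^{k-1}$, where $\Delta=1/(\sqrt{12}\,\kappa)$. The assumption $QT\ge kn$ gives $\|\theta\|_2\le1$, so $\|\ell_t\|_2\le1$.

Fix $v\in U$ and let $\mu=\langle a_v,\theta\rangle$. In both cases $\langle\ell_t,z_v\rangle$ equals $\mu/2$ plus centered noise. We have $\mathbb E\mu^2=\Delta^2$ and $\mathbb E\mu^4\le3\Delta^4$, so Hölder's inequality gives $\mathbb E|\mu|\ge\Delta/\sqrt3$.

The projection of $\theta$ onto $a_v^\perp$ has the same law given $\mu=h$ as given $\mu=-h$. Condition on this projection, which makes the rounds independent.

- If $v$ is inactive in round $t$, then by orthogonality the messages of that round that reach $v$ do not depend on $h$.
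- If $v$ is active, which has probability $Q/n$, these messages are a function of $h+\xi_t$ under single activation. Under multiple activation they are a function of $\mathcal A_t$ and $ha_v+\xi_t$.

By Lemma 7(a), an active round contributes at most $10h^2$ to $H^2$ under single activation, and at most $2(k+3)h^2\le10kh^2$ under multiple activation. Hence $H(P_h,P_{-h})\le\kappa|h|$. Lemma 7(b) now gives

$$\mathbb E\,R_T\ge\frac{QT}2\Big(\frac\Delta{\sqrt3}-\kappa\Delta^2\Big)=\frac{QT}{24\kappa}.$$

Since $24\sqrt{10}<80$, some realization of the losses proves the claim. ∎

### 5.1 A superpolynomial lower bound

It remains to find many vectors in low dimension whose orthogonality graph has no large independent set. The next lemma is proved in Appendix A.

**Lemma 10** *There are absolute constants $c_0>0$ and $r_0$ such that, for all integers $r\ge r_0$ and $j\ge r^{15}$, there is a list of at least $j^{c_0\sqrt{r/\ln r}}$ unit vectors in $\mathbb R^j$ in which any $r$ entries contain an orthogonal pair.*

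**Theorem 11** *There is an absolute constant $c>0$ such that the following holds for all sufficiently large integers $\alpha$, all $k\ge\alpha^{16}$ and all $d\ge1$. There is a network with $\alpha_d\le\alpha$ that contains a set $U$ of*

$$n\ge k^{c\sqrt{\alpha/\ln\alpha}}$$

*agents for which both statements below hold, with two unit-norm actions per agent in $\mathbb R^k$ and losses of Euclidean norm at most one.*

1. *Under single activation, uniform on $U$, with $T\ge kn$, every algorithm in the protocol of Section 3 has worst-case regret at least $\sqrt{nT}/80$.*
2. *Under multiple activation, with $q=Q/n$ on $U$, $0<Q\le n$ and $QT\ge kn$, every such algorithm has worst-case regret at least $\sqrt{nQT/k}/80$.*

**Proof** Apply Lemma 10 with $r=\alpha$ and $j=k-1$, and take $c=c_0/2$. Let $\Gamma$ be the graph that joins the orthogonal pairs in the list. Its independence number is at most $\alpha-1$.

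If $d$ is odd, attach a pendant path with $(d-1)/2$ edges to each vertex of $\Gamma$. If $d$ is even, subdivide each edge of $\Gamma$ once, join the subdividing vertices into a clique, and attach a pendant path with $(d-2)/2$ edges to each original vertex. Let $U$ consist of the far ends of the paths, each labelled with the vector of its root.

Two distinct agents of $U$ are within distance $d$ exactly when their roots are adjacent in $\Gamma$. So Lemma 9 applies.

A set with pairwise distances greater than $d$ contains at most one vertex of each path, and the roots of these paths are independent in $\Gamma$. It also contains at most one subdividing vertex. Hence $\alpha_d\le\alpha$. ∎

Under single activation, agents that ignore all messages from others achieve $R_T\le5\sqrt{nT}$, by Theorem 2 with $d=0$. On these networks, sharing feedback therefore gains at most a constant factor.

Taking $k=\alpha^{16}$ gives $n\ge\exp(16c\sqrt{\alpha\ln\alpha})$. Both $k$ and $\alpha_d$ are then polylogarithmic in $n$, and no bound of the form $\operatorname{poly}(k,\alpha_d,d,K)\sqrt T$ can hold.

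The limit on communication is essential. If the same messages travel for $2d$ hops, Theorem 4 and Lemma 6 give regret $O\big(\sqrt{(k\alpha_d+d)T\ln K}\big)$ under single activation.

For fixed large $\alpha$ and growing $k$, Theorems 4 and 11 place the worst-case exponent of $k$ in the regret between $\Omega(\sqrt{\alpha/\ln\alpha})$ and $\alpha/2$. We do not determine its order.

### 5.2 Constant dimension

One could still hope for a bound $C(k)\sqrt{\alpha_dT}$ with $C(k)$ growing quickly. For local algorithms this fails too. The next lemma is proved in Appendix B.

**Lemma 12** *For every integer $p\ge2$ there is a graph on $N=54^2p^{28}$ vertices with $\nu_9(G,1)=N$ and $\alpha_1\le N\sqrt{20/p}$.*

**Theorem 13** *Let $k=11$ and $d=1$. There are an absolute constant $c'>0$ and networks with arbitrarily large $\alpha_1$ on which, under uniform single activation and for all $T\ge|\mathcal V|$, every local algorithm suffers*

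$$R_T\ge c'\,\alpha_1^{28/55}\sqrt T$$

*for some action sets of size two and some losses.*

**Proof** Take the graphs of Lemma 12. The proof of Theorem 8 with $U=\mathcal V$ gives $R_T\ge\sqrt{NT}/400$. We have $\sqrt N=54p^{14}$ and $\alpha_1=O(p^{55/2})$, which gives the bound. The binomial bound of Lemma 6 shows that $\alpha_1\to\infty$ as $p\to\infty$. ∎

## Appendix A. Proof of Lemma 10

We use random vectors so sparse that, among $r$ of them, different pairs almost always meet in different coordinates. Their inner products are then close to independent. Throughout, $r$ is sufficiently large.

### A.1 The base distribution

Let $w=\lceil r/\ln r\rceil$, $L=r^7$ and $B=wL$. A *base vector* consists of $B$ independent blocks, each uniform on $\{\pm e_1,\dots,\pm e_L\}\subset\mathbb R^L$. It is nonzero, and its dimension is $BL\le r^{15}$.

Let $\mathcal F$ be the event that $r$ independent base vectors are pairwise non-orthogonal. We claim that, for an absolute constant $c_1>0$,

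$$\mathbb P(\mathcal F)\le\exp\big(-c_1r\sqrt{r\ln r}\big).\tag{4}$$

**Poissonization.** View the $r$ vectors as a sequence of i.i.d. blocks, each holding $r$ signed coordinates. Let $\mathbb P'$ be the law under which the number of blocks is Poisson with mean $B$. This number equals $B$ with probability at least $1/(e\sqrt B)$, so

$$\mathbb P(\mathcal F)\le e\sqrt B\;\mathbb P'(\mathcal F).$$

Within a block, call a vector a *repeat* if an earlier vector chose the same coordinate, regardless of sign. Blocks without repeats contribute nothing to the inner products.

**Blocks with one repeat.** Such a block adds a uniform sign to the inner product of exactly one pair. For a given pair, this happens with probability

$$\frac1L\prod_{i=1}^{r-2}\Big(1-\frac iL\Big)\in\Big[\frac1{2L},\frac1L\Big].$$

By Poisson splitting, under $\mathbb P'$ the inner product of a pair $\pi$ is $Y_\pi+O_\pi$, where $O_\pi$ comes from the blocks with at least two repeats. The variables $Y_\pi$ are independent of one another and of those blocks. Each is the difference of two independent Poisson variables of mean $\lambda/2$, where $\lambda\in[w/2,w]$.

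For every integer $y$, Fourier inversion gives

$$\sqrt\lambda\;\mathbb P'(Y_\pi=y)=\frac1{2\pi}\int_{|\omega|\le\pi\sqrt\lambda}e^{-\lambda(1-\cos(\omega/\sqrt\lambda))}\cos\big(y\omega/\sqrt\lambda\big)\,d\omega .$$

The exponential factor is at most $e^{-2\omega^2/\pi^2}$ and tends to $e^{-\omega^2/2}$ as $\lambda\to\infty$. By dominated convergence, the right-hand side is $(2\pi)^{-1/2}e^{-y^2/(2\lambda)}+o(1)$, uniformly in $y$. Since $(2\pi)^{-1/2}e^{-4}>1/200$,

$$\mathbb P'(Y_\pi=y)\ge\frac1{200\sqrt w}\qquad\text{for all integers }|y|\le2\sqrt w.\tag{5}$$

**Blocks with several repeats.** Let $X$ be the total number of repeats in the blocks that have at least two. A block has exactly $i$ repeats with probability $p_i\le\binom ri(r/L)^i\le(r^2/L)^i$. Therefore

$$\mathbb E'\big[r^X\big]=\exp\Big(B\sum_{i\ge2}p_i(r^i-1)\Big)\le\exp\big(2Br^6/L^2\big)\le e^2 .$$

Markov's inequality gives $\mathbb P'(X>r\sqrt w/2)\le e^2r^{-r\sqrt w/2}$.

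Suppose instead that $X\le r\sqrt w/2$. Each repeat meets at most $r-1$ earlier vectors, so $\sum_\pi|O_\pi|\le(r-1)X\le\binom r2\sqrt w$. At least half of the pairs thus have $|O_\pi|\le2\sqrt w$. Condition on the blocks with several repeats. By (5), these pairs are then orthogonal independently, each with probability at least $1/(200\sqrt w)$.

Altogether,

$$\mathbb P(\mathcal F)\le e\sqrt B\left(e^2r^{-r\sqrt w/2}+\exp\Big(-\frac{r(r-1)}{800\sqrt w}\Big)\right).$$

By the choice of $w$, both terms in the parentheses are $\exp(-\Omega(r\sqrt{r\ln r}))$. Since $B\le r^8$, this proves (4).

### A.2 Tensor products

Let

$$m=\Big\lfloor\frac{\ln j}{15\ln r}\Big\rfloor\ge\frac{\ln j}{30\ln r},\qquad n=\Big\lceil e^{c_1m\sqrt{r\ln r}}\Big\rceil .$$

Draw $n$ independent vectors, each a tensor product of $m$ independent base vectors. They are nonzero and have dimension at most $r^{15m}\le j$.

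Inner products multiply under tensor products. So $r$ of these vectors are pairwise non-orthogonal only if $\mathcal F$ occurs in all $m$ factors. By (4), the expected number of such $r$-subsets is at most

$$\binom nr e^{-c_1mr\sqrt{r\ln r}}\le\frac{2^r}{r!}<1 .$$

Some outcome therefore has none. Normalizing its vectors proves the lemma with $c_0=c_1/30$. ∎

## Appendix B. Proof of Lemma 12

Set $E=p^2$, $D=54p^{12}$, $S=pD$ and $Y=pS$, and write $[a]=\{1,\dots,a\}$. The vertices are the triples $v=(i_v,s_v,y_v)\in[p]\times[S]\times[Y]$. There are $pSY=N$ of them.

A vertex represents the point $(i_v,y_v)$ together with the line of slope $s_v$ through it. The intercept of this line is $c_v=y_v-s_vi_v$. Define

$$F(u,v)=y_u-s_vi_u-c_v+D,$$

and join distinct vertices $u,v$ when $\min\{|F(u,v)|,|F(v,u)|\}\le E$.

**The vertex set is 9-separable.** The matrix $F$ has rank at most $3$, diagonal entries $D$, and all entries at most $3Y$ in absolute value. Hence $M(u,v)=F(u,v)F(v,u)/D^2$ has rank at most $9$ and unit diagonal. On edges, $|M(u,v)|\le3EY/D^2=3p^4/D$.

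For fixed $v$, $i_u$ and $s_u$, at most $6E$ values of $y_u$ give an edge. So all degrees are at most $6EpS=6p^4D$, and

$$\sum_{u\text{ adjacent to }v}M(u,v)^2\le\frac{54p^{12}}D=1 .$$

Any factorization $M(u,v)=\langle a_u,b_v\rangle$ in $\mathbb R^9$ therefore satisfies (3).

**Independent sets are small.** Let $I$ be an independent set. For $i\in[p]$, let $A_i$ be the set of integers within distance $E$ of some $y_u$ with $u\in I$ and $i_u=i$. Then $|A_i|\le2Y$, and $A_i$ is a union of at most $Y/E$ intervals. Define

$$g(s,c)=\#\{i\in[p]:c+si\in A_i\}.$$

At most $g(s,c)$ vertices $v\in I$ have $(s_v,c_v)=(s,c)$. Moreover, $g(s_v,c_v-D)=0$ for every $v\in I$. Otherwise some $u\in I$ would have $|F(u,v)|\le E$, and $u\ne v$ because $D>E$, contradicting independence.

The pair $(s_v,c_v)$ takes at most $2SY$ values. Cauchy–Schwarz thus gives

$$|I|^2\le2SY\,\Sigma,\qquad\Sigma=\sum_{s\in[S]}\sum_{c\in\mathbb Z}\big(g(s,c)-g(s,c-D)\big)^2 .$$

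Let $h_i(y)=\mathbb I\{y\in A_i\}-\mathbb I\{y-D\in A_i\}$, so that $|h_i|\le1$ and $\|h_i\|_1\le4Y$. Expanding the square,

$$\Sigma=\sum_{i,i'\in[p]}\ \sum_{y\in\mathbb Z}h_i(y)\sum_{s\in[S]}h_{i'}\big(y+s(i'-i)\big).$$

Each term with $i=i'$ is at most $4SY$.

For $i\ne i'$, replace $D$ in the definition of $h_{i'}$ by the largest multiple of $|i'-i|$ that does not exceed $D$. This changes the shift by less than $p$. It therefore changes $h_{i'}$ by at most $2pY/E=2Y/p$ in $\ell_1$ norm, and the term by at most $2SY/p$. After the replacement, the sum over $s$ telescopes and has absolute value at most $D$. The original term is thus at most $2SY/p+4YD=6SY/p$.

Hence $\Sigma\le10pSY$, and $|I|\le\sqrt{20p}\,SY=N\sqrt{20/p}$. ∎
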